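\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem,tcolorbox,tikz}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\Difr}{\textnormal{\textsc{Difr}}}
\newcommand{\PDifr}{\textnormal{\textsc{Personal Difr}}}

\title{Complexity of Eliminating Illusion in Random Directed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem $p$-\Difr, one recolors as few vertices of a red and blue directed network as possible, so that every vertex sees blue on at least a $p$ fraction of its out-neighbors. Jana and Roy showed that it is NP-hard on oriented grids, and found one orientation on which it is easy. We ask what happens on a \emph{typical} orientation when the coloring remains worst-case. We prove that, on all but a vanishing fraction of the orientations of the $n\times n$ grid, one algorithm solves the problem in linear time for every coloring and every $p$. The reason is that the constraints form critical bond percolation. Indeed, for independent grid edges with fixed arc probabilities in $(0,1)$, and with a separate threshold allowed for each vertex, the sign of an explicit cubic polynomial decides the complexity. It is either linear or, under the randomized Exponential Time Hypothesis and for rational probabilities, $2^{\Theta(n)}$. The uniform orientation lies exactly on the boundary. For every rational $p\in(0,1)$, the problem $p$-\Difr{} itself is hard on almost all orientations of grids of sufficiently large dimension, unless NP${}={}$RP. Along the way we show that critical percolation on the $n\times n$ grid has treewidth $\Theta(\sqrt{\log n})$ with high probability, which is the case left out by a theorem of Li and M\"uller.
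\end{abstract}

\section{Introduction}

People estimate how popular an opinion is from the few others whom they follow. A minority opinion can therefore look dominant, a phenomenon known as \emph{majority illusion} \cite{lerman}. One remedy is to persuade a small set of agents, chosen so that nobody is misled afterwards \cite{fioravantes}.

Jana and Roy \cite{jana} studied this task in directed networks. Each vertex is blue or red, and it observes its out-neighbors. It is \emph{under $p$-illusion} if less than a $p$ fraction of them are blue. We use the optimization form of their problem, and also a version in which the agents have different thresholds.

\begin{tcolorbox}[colback=gray!10!white,colframe=black,boxrule=0.4pt,arc=1mm]
$p$-\Difr{} (\textsc{Directed $p$-Illusion-Free Recoloring}):\\
\textbf{Input:} A directed graph $G$ with red and blue vertices.\\
\textbf{Task:} Recolor a minimum number of vertices so that no vertex is under $p$-illusion.

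\medskip
\PDifr:\\
\textbf{Input:} The same, together with a rational $p_v\in[0,1]$ for each vertex $v$.\\
\textbf{Task:} Recolor a minimum number of vertices so that no vertex $v$ is under $p_v$-illusion.
\end{tcolorbox}

The case $p=1/2$ with a blue majority is called \Difr. It is NP-hard on orientations of the square grid. In contrast, $p$-\Difr{} takes time $O(N^{3/2})$ on the $N$-vertex \emph{outward grid}, whose arcs all point right or down \cite{jana}. Both results concern very special networks. The hard orientations are built to follow the drawing of a formula, and the algorithm needs all out-degrees to be at most two, which can fail after reversing one arc. This leaves a natural question.

\begin{center}
\emph{Is a typical orientation of the grid easy for all colorings, or does it admit hard ones?}
\end{center}

\subsection{Our Contribution.}

In all our results on illusion the network is drawn at random first. An adversary then sees it and chooses the coloring.

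\textbf{Typical orientations.} On all but an $o(1)$ fraction of the orientations of the $n\times n$ grid, $p$-\Difr{} can be solved in time $O(N)$, where $N=n^2$, for all colorings and all $p$. The same bound holds with high probability if horizontal edges point right with probability $a$ and vertical edges point up with probability $b$, for any fixed $a,b\in(0,1)$ (Corollary~\ref{cor:orient}). Thus the outward grid stays easy under any fixed rate of random reversals.

\textbf{The exact boundary.} We also allow missing and mutual edges. The arc probabilities of such a random grid form two vectors $q,q'\in(0,1)^4$, defined in Section~\ref{sec:prelim}. Put
\[
\kappa(q)=\sum_{i<j}q_iq_j-\sum_{i<j<k}q_iq_jq_k-1,
\qquad \kappa^*=\max\{\kappa(q),\kappa(q')\}.
\]
If $\kappa^*\le0$, then \PDifr{} takes expected linear time (Theorem~\ref{thm:linear}). If $\kappa^*>0$, then almost every network admits hard instances (Theorem~\ref{thm:hard}). For rational probabilities, the time needed is then $2^{\Theta(\sqrt N)}$ under the randomized Exponential Time Hypothesis (ETH). The same boundary holds for \Difr{} when each agent also follows four private sources (Corollary~\ref{cor:sources}). Every choice of $a$ and $b$ above gives $\kappa^*=0$. For example, making an arbitrarily small random fraction of the edges of a uniform orientation mutual already makes \PDifr{} hard.

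\textbf{Dimension.} For every rational $p\in(0,1)$ and every sufficiently large fixed $d$, the problem $p$-\Difr{} is hard on almost all orientations of the $d$-dimensional grid, unless NP${}={}$RP (Theorem~\ref{thm:dim}). This needs neither personal thresholds nor additional vertices.

\textbf{Treewidth at criticality.} The underlying grid has treewidth $n$, but the constraints of a uniformly oriented grid split into two copies of critical bond percolation. We prove that the critical cluster of a vertex has treewidth at least $k$ with probability $e^{-\Theta(k^2)}$, and that the whole percolated grid has treewidth $\Theta(\sqrt{\log n})$ with high probability (Theorem~\ref{thm:tw}). The quadratic exponent makes the expected cost of dynamic programming constant per vertex.

\subsection{Related Works.}

Fioravantes et al.\ \cite{fioravantes} introduced elimination by recoloring in undirected graphs and related it to total vector domination, of which \PDifr{} is a directed form. Both \cite{fioravantes} and \cite{jana} give dynamic programs over tree decompositions, and ours is a routine variant of these. Recent papers treat the detection of illusions \cite{schierreich} and their elimination by vertex deletion \cite{deletion}. Venema-Los et al.\ \cite{venema} study how likely illusions are in random networks. We know of no earlier work on the complexity of eliminating them in random networks.

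Li and M\"uller \cite{li} showed that the percolated $n\times n$ grid has treewidth $\Theta(n)$ when the edge probability exceeds $1/2$, and $\Theta(\sqrt{\log n})$ when it is below $1/2$. Our question leads to the remaining value. Aizenman \cite{aizenman} proved an $e^{-\Omega(k^2)}$ bound for $k$ critical spanning clusters, and noted that it extends to disjoint paths and to annuli. Lemma~\ref{lem:cross} adapts his argument. The equation $\kappa=0$ is the checkerboard critical surface predicted by Wu \cite{wu}, and the estimates that we need on it come from Grimmett and Manolescu \cite{gm}.

Browne et al.\ \cite{browne} found a computational transition at the site percolation threshold in measurement-based quantum computation, treating the subcritical and supercritical phases. Our reduction shares their idea of extracting an induced subdivision from a supercritical lattice, but it must also control parities. Reichman and Shinkar \cite{reichman} study hardness under random deletions from a worst-case graph. Finally, Grimmett \cite{selected} discusses \emph{directed} paths in randomly oriented grids. These are coupled with bond percolation in the unbiased case, and they percolate under strong bias. Illusion constraints interact along \emph{alternating} paths, which turn out to be critical for every bias.

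\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $N^+(v)$ for the set of out-neighbors of $v$. The \emph{deficiency} of $v$ is the number of additional blue out-neighbors that it needs. It never helps to recolor a blue vertex. We denote treewidth by $\tw$ and the vertex cover number by $\vc$. Distances in $\Z^2$ are in the maximum norm, and $\Lambda_r(v)$ is the box of points within distance $r$ of $v$. A grid point is \emph{even} or \emph{odd} according to the sum of its coordinates. Running times refer to the unit-cost RAM, and \emph{with high probability} means with probability tending to one. Constants, including the varying constants $C,c>0$, may depend on the parameters of the random model.

\textbf{Random directed grids.} An edge of $\Z^2$ has \emph{type} $1$, $2$, $3$ or $4$ if it leaves its even endpoint to the east, north, west or south, respectively. Fix $q,q'\in(0,1)^4$. In a \emph{random directed grid} on $[n]^2$, an edge of type $i$ carries the arc from its even end to its odd end with probability $q_i$, and the opposite arc with probability $q'_i$. Distinct edges are independent. The two arcs of one edge may have any joint distribution that depends only on the type.

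Orienting edges right with probability $a$ and up with probability $b$ gives $q=(a,b,1-a,1-b)$ and $q'=(1-a,1-b,a,b)$. With $t=a(1-a)+b(1-b)$, the two sums in $\kappa$ equal $1+t$ and $t$, so $\kappa^*=0$. If all arcs have probability $\theta$, then $\kappa^*=6\theta^2-4\theta^3-1$, which has the sign of $\theta-1/2$.

Let $\PP_q$ denote bond percolation on $\Z^2$ in which edges of type $i$ are open with probability $q_i$. We use planar duality and two standard inequalities \cite{grimmett}. Increasing events are positively correlated (Harris), and the probability that increasing events occur on disjoint sets of edges is at most the product of their probabilities (BK).

\subsection{Structural Properties.}

The color of a vertex plays no role in its own constraint. We therefore define the \emph{split graph} $S(G)$. It has an \emph{observer} $v^+$ and an \emph{opinion} $v^-$ for each vertex $v$ of $G$, and an edge $u^+v^-$ for each arc $(u,v)$.

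\begin{observation}\label{obs:split}
Let $G$ be a random directed grid. Then $S(G)$ is the disjoint union of two graphs, distributed as the open subgraphs of $[n]^2$ under $\PP_q$ and $\PP_{q'}$.
\end{observation}
\begin{proof}
Every arc joins points of different parity. Hence the even observers and the odd opinions form a union of components. This part has one vertex for each grid point, and it contains a grid edge exactly when that edge carries the arc from even to odd. The other part is symmetric.
\end{proof}

The two parts need not be independent of each other. We next locate the critical parameters.

An embedding of $\Z^2$ is \emph{isoradial} if each face is inscribed in a unit circle whose center is interior to the face. Let $\theta_e$ be the angle subtended by an edge $e$ at such a center. The \emph{canonical} percolation opens $e$ with the probability $p_e$ given by
\[
\frac{p_e}{1-p_e}=\frac{\sin((\pi-\theta_e)/3)}{\sin(\theta_e/3)}.
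\]
The dual lattice is also isoradial, and the duals of the closed edges form its canonical percolation.

\begin{proposition}[{\cite[Theorems 3.1 and 3.2(c)]{gm}}]\label{prop:gm}
Consider canonical percolation on an isoradial embedding of $\Z^2$ whose angles are bounded away from $0$ and $\pi$. All sufficiently large rectangles of a given aspect ratio have open crossings with probability bounded away from zero. If all edge probabilities are lowered by a constant $\nu>0$, then the cluster of a given vertex has at least $k$ vertices with probability at most $Ce^{-ck}$.
\end{proposition}

\begin{lemma}\label{lem:phase}
Let $q\in(0,1)^4$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\kappa(q)\le0$, there are an integer $\rho\ge2$ and $\lambda\in(0,1)$ such that, for all $v$ and all integers $s\ge1$, an open path joins $\Lambda_s(v)$ to a point at distance $\rho s$ from $v$ with probability at most $\lambda^2$.
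\item If $\kappa(q)>0$, the probability that a given face lies on a dual path with at least $k$ vertices that crosses only closed edges is at most $Ce^{-ck}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\kappa(q)=0$. Let $\zeta=e^{2\pi\mathrm{i}/3}$, and let $\psi_j\in(0,\pi/3)$ be the argument of $1+q_j\zeta=(1-q_j)+q_je^{\pi\mathrm{i}/3}$. The law of sines gives $q_j/(1-q_j)=\sin\psi_j/\sin(\pi/3-\psi_j)$. Thus $q_j$ is the canonical probability for the angle $\theta_j=\pi-3\psi_j$. Expanding the product shows that
\[
\operatorname{Im}\Big(\zeta^{-1}\prod_{j=1}^4(1+q_j\zeta)\Big)=\frac{\sqrt3}{2}\,\kappa(q)=0.
\]
The number in parentheses has argument $\sum_j\psi_j-2\pi/3\in(-2\pi/3,2\pi/3)$. This argument must be zero, so $\sum_j\theta_j=2\pi$.

Each face of $\Z^2$ has one edge of each type, and half-turns about midpoints of edges preserve types. Inscribe a quadrilateral in the unit circle whose sides subtend the angles $\theta_j$, in the cyclic order of the types around one face. Half-turns about the midpoints of its sides generate a periodic tiling of the plane. This is an isoradial embedding of $\Z^2$ whose canonical percolation is $\PP_q$.

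By Proposition~\ref{prop:gm} for the dual and the Harris inequality, every large square annulus of ratio two in this embedding contains a surrounding circuit of closed dual edges with probability bounded away from zero. The embedding is periodic, so it distorts distances by a bounded factor. For large $\rho$, such an annulus therefore separates $\Lambda_s(v)$ from the points at distance $\rho s$, for every $s\ge1$. This proves (i) when $\kappa(q)=0$.

Now note that $\kappa(0,0,0,0)=-1$ and $\kappa(1,1,1,1)=1$. If $\kappa(q)<0$, we can increase $q$ to a zero of $\kappa$ in $(0,1)^4$, and (i) follows by monotonicity. If $\kappa(q)>0$, then $\kappa(tq)=0$ for some $t\in(0,1)$. The dual probabilities $1-q_j$ are strictly below the canonical values $1-tq_j$, so Proposition~\ref{prop:gm} gives (ii).
\end{proof}

\section{Hardness Reductions}

Our reductions cannot design the network. They must find the instance inside a network that is handed to them. A graph is \emph{subcubic} if its maximum degree is at most three.

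\begin{definition}
A recoloring problem is \emph{typically hard} on random networks $G_n$ if there are $\gamma>0$ and a polynomial-time algorithm with the following behavior. It receives $G_n$ and a subcubic graph $F$, given as a minor of the $\lfloor\gamma n\rfloor\times\lfloor\gamma n\rfloor$ grid. It either rejects, or outputs an instance on $G_n$ and an integer $\sigma$ such that the optimum is $\vc(F)+\sigma$. Rejection depends only on $G_n$ and has probability $e^{-\Omega(n)}$.
\end{definition}

\begin{proposition}\label{prop:meaning}
Let a problem be typically hard on networks $G_n$ that can be sampled in expected polynomial time. Suppose that, for all large $n$, an algorithm solves in time $t(n)$ all instances on a set of networks of probability at least $n^{-c}$. If $t$ is polynomial, then $\mathrm{NP}=\mathrm{RP}$. If $t(n)=2^{o(n)}$, then the randomized ETH fails.
\end{proposition}
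\begin{proof}
We recall a standard construction. A 3-SAT formula with $m$ clauses reduces to \textsc{Vertex Cover} on a graph of size $O(m)$. Replacing a vertex by a three-vertex path, and dividing its edges between the two ends, increases $\vc$ by exactly one. We may thus make the graph subcubic and draw it, with crossings, along the lines of an $O(m)\times O(m)$ grid. Replace each crossing by the planar gadget of \cite{gjs}, which increases $\vc$ by a fixed constant, and split its vertices of high degree while keeping planarity. After refining the grid by a constant factor, we have a subcubic minor $F$ of an $O(m)\times O(m)$ grid and a number $k$ such that the formula is satisfiable exactly when $\vc(F)\le k$.

Choose $n=\Theta(m)$ large enough for $F$, and sample $n^{c+1}$ networks. On each one that is not rejected, run the supposed algorithm up to its time bound. Accept if some run returns a feasible recoloring of size at most $k+\sigma$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with high probability. For the ETH statement, first apply the sparsification lemma \cite{ipz}.
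\end{proof}

Our random grids can be sampled in this way whenever their defining probabilities are rational.

\subsection{Finding a Frame}

Let $H$ be a subgraph of a grid. An \emph{$F$-frame} in $H$ is an \emph{induced} subgraph $J$ of $H$ that is a subdivision of $F$, in which the vertices of $F$ are odd points and each edge of $F$ becomes a path of length $2$ modulo $4$. Every even vertex of $J$ then has degree two in $J$.

An instance \emph{realizes} $J$ if the following hold. The vertices under illusion are exactly the even vertices of $J$, and each has deficiency one. The red out-neighbors of each of them are its two neighbors in $J$, and possibly some vertices outside $J$ that no other even vertex of $J$ observes.

\begin{observation}\label{obs:realize}
An instance that realizes an $F$-frame $J$ has optimum $\vc(F)+\sigma$, where $2\sigma$ is the number of odd subdivision vertices of $J$.
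\end{observation}
\begin{proof}
A recolored vertex outside $J$ helps at most one vertex under illusion, and can be exchanged for a neighbor of that vertex in $J$. Hence the optimum is the vertex cover number of the graph whose vertices are the odd vertices of $J$ and whose edges are the even ones. This graph arises from $F$ by $\sigma$ double subdivisions of edges. Each of them increases $\vc$ by one \cite{poljak}.
\end{proof}

\begin{lemma}\label{lem:frame}
Let $Q\subset\Z^2$ be an $n\times n$ square, and let $H$ be the open subgraph of either
\begin{enumerate}[label=(\alph*),noitemsep]
\item $Q$ under $\PP_q$, where $\kappa(q)>0$, or
\item the two-layer grid $Q\times\{0,1\}$, with edges open independently with probability $1/2$.
\end{enumerate}
There are $\gamma,\eta>0$ and a polynomial-time algorithm with the following property. Let each point of $Q$ be marked \emph{forbidden} with probability at most $\eta$, independently of the others and of $H$. The algorithm rejects $H$ and the marks with probability $e^{-\Omega(n)}$. Otherwise, for every subcubic $F$ given as a minor of the $\lfloor\gamma n\rfloor\times\lfloor\gamma n\rfloor$ grid, it finds an $F$-frame in $H$ whose projection to $Q$ has distance at least two from all forbidden points.
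\end{lemma}

\begin{proof}
Extend the percolation to $\Z^2$ or $\Z^2\times\{0,1\}$, and identify $\Z^2$ with the lower layer. Call an edge of $\Z^2$ \emph{passable} if it is open or, in case (b), if its three-edge detour through the upper layer is open. A passable path lifts to an open walk with the same ends and the same projection. A dual path is \emph{blocking} if it crosses no passable edge. In both cases,
\begin{equation}\label{eq:decay}
\PP(\text{a given face lies on a blocking path with at least $k$ vertices})\le Ce^{-ck}.
\end{equation}
In case (a) this is Lemma~\ref{lem:phase}(ii). In case (b), generate each edge between the layers as the OR of four independent bits of mean $\beta=1-2^{-1/4}$, one for each incident planar edge. If a detour may use only its own two bits, the planar edges become passable independently with probability $1/2+\beta^2/4>1/2$. So Lemma~\ref{lem:phase}(ii) applies again.

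\smallskip\noindent
\textbf{The hub gadget.} We use coordinates relative to an odd point $z$, the \emph{center} (see Figure~\ref{fig:hub}). The \emph{short east arm} is the straight path from $(0,0)$ to the \emph{terminal} $(5,0)$. The \emph{long east arm} replaces $(3,0)$ by $(2,1),(3,1),(4,1)$. Both are induced paths, and their lengths differ by two. The \emph{narrow} and \emph{wide east cones} are given by $|y|\le(x-5)/8$ and $|y|\le(x-5)/2$. Rotations define the arms and cones in the other three directions. The \emph{hub} at $z$ is the union of the eight arms.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.26]
\foreach \a in {0,90,180,270}{
\begin{scope}[rotate=\a]
\fill[gray!15] (5,0)--(11,3)--(11,-3)--cycle;
\fill[gray!45] (5,0)--(11,0.75)--(11,-0.75)--cycle;
\draw[thick] (0,0)--(5,0) (2,0)--(2,1)--(4,1)--(4,0);
\foreach \x/\y in {0/0,2/0,4/0,3/1}{\fill[red] (\x,\y) circle (0.27);}
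\foreach \x/\y in {1/0,3/0,5/0,2/1,4/1}{\fill[blue] (\x,\y) circle (0.27);}
\end{scope}}
\end{tikzpicture}
\caption{A hub with its narrow and wide cones. Odd points are red and even points are blue.}
\label{fig:hub}
\end{figure}

The function $x-|y|$ changes by one along each grid edge. Apart from the center, it is at least $1$ on the east arms and at most $-1$ on the other arms and their cones. It is at least $5$ on the wide east cone. Consequently:
\begin{enumerate}[label=(P)]
\item Apart from the center, arms and wide cones of different directions are disjoint and non-adjacent. A wide cone meets the hub only in its terminal, and the only edge from the cone to the rest of the hub is the last edge of the arm.
\end{enumerate}
Call $z$ an \emph{anchor} if its hub is open and each terminal starts an infinite passable path inside its narrow cone.

\begin{claim}
Almost surely there is an anchor.
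\end{claim}
\begin{proof}
Consider the event that for no $j\ge M$ is the edge from $(j,0)$ to $(j+1,0)$ crossed by a blocking path with at least $j/10$ vertices. By \eqref{eq:decay} it has positive probability for large $M$. Suppose that it holds and that the axis is open from the east terminal to $(M,0)$.

Let $A$ be the set reachable from the terminal by passable paths in the narrow cone, and assume that $A$ is finite. Its outer boundary is a dual circuit. This circuit crosses the edge from $(j,0)$ to $(j+1,0)$ for some $j\ge M$, and also the edge from $(4,0)$ to $(5,0)$, which leaves the cone. Starting from the former edge, it is blocking until it first crosses an edge that leaves the cone. The outside of the cone is at distance at least $(j-5)/9$ from $(j,0)$, which is a contradiction for large $M$.

The same argument applies in the other directions. All the events used are increasing, so by the Harris inequality $z$ is an anchor with positive probability. The claim follows because the percolation is ergodic under translations by $2\Z^2$.
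\end{proof}

\noindent
\textbf{The coarse grid.} Fix $\varepsilon>0$ with $(3\varepsilon)^{1/50}\le1/32$. Choose $m$ such that $\Lambda_m(0)$ contains an anchor with probability at least $1-\varepsilon$. Let $\ell\ge2m+5$ be a large integer, and let $L=24\ell$. The \emph{sites} are the points $u\in L\Z^2$ with $\Lambda_{2L}(u)\subseteq Q$. After discarding at most one row or column, they form an $n'\times n'$ grid with $n'=\Theta(n)$. A site $u$ is \emph{good} if:
\begin{enumerate}[label=(G\arabic*),noitemsep]
\item some odd point $z_u\in\Lambda_m(u)$ has an open hub, and each of its terminals starts a passable path in its narrow cone that reaches distance $L$ from $z_u$;
\item the rectangle $u+[8\ell,16\ell]\times[-3\ell,3\ell]$ and its three rotations about $u$ each contain a passable path between their two long sides;
\item $\Lambda_{2L}(u)$ contains no forbidden point.
\end{enumerate}
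By duality and \eqref{eq:decay}, (G2) fails with probability $O(\ell e^{-c\ell})$. We fix $\ell$, and then $\eta$, so that each condition fails with probability at most $\varepsilon$. Goodness is determined by the configuration over $\Lambda_{2L}(u)$. Hence it can be tested in constant time, and sites at pairwise distance at least $5L$ are independent.

\begin{claim}\label{clm:coarse}
With probability $1-e^{-\Omega(n)}$, the good sites induce a subgraph of the coarse grid of treewidth at least $n'/2-1$.
\end{claim}
\begin{proof}
Suppose that there are fewer than $n'/2$ disjoint left-to-right paths of good sites. By Menger's theorem and site duality, some top-to-bottom path, with diagonal steps allowed, contains fewer than $n'/2$ good sites. If it has $s\ge n'$ sites, then at least $s/2$ are bad, and at least $s/50$ of these are congruent modulo $5L\Z^2$. A union bound over paths and subsets bounds the probability by
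\[
\sum_{s\ge n'}n'\,8^s\,2^s\,(3\varepsilon)^{s/50}\le n'2^{1-n'}.
\]
The same holds in the other direction. Given at least $n'/2$ disjoint crossings in each direction, the unions of one horizontal and one vertical crossing are connected and pairwise intersecting, and fewer than $n'/2$ sites cannot meet them all. They form a bramble, which gives the bound on treewidth \cite{cygan}.
\end{proof}

A planar graph of treewidth $w$ has a square grid minor of side $\Omega(w)$ \cite{rst}, and one can be found in polynomial time \cite{gu}. Choose $\gamma$ so that, on the event of Claim~\ref{clm:coarse}, the side found is at least $\gamma n$. The algorithm rejects if it is smaller. Otherwise $F$ is a minor of the graph of good sites. Since $F$ is subcubic, pruning the branch sets gives a subdivision $F'$ of $F$ as a subgraph of that graph.

\smallskip\noindent
\textbf{Connecting the hubs.} Let $u,u'$ be adjacent good sites, say $u=(0,0)$ and $u'=(L,0)$. Their \emph{corridor} is the intersection of the wide east cone of $z_u$ and the wide west cone of $z_{u'}$. We show that a passable path in the corridor joins the two terminals.

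Follow the east path of $z_u$ from (G1) until it reaches $x=16\ell$, and the west path of $z_{u'}$ until it reaches $x=8\ell$. Both stay within $|y|\le2\ell+2m\le3\ell$. Thus both cross the rectangle of (G2) horizontally and meet its vertical crossing. A point with $|y|\le3\ell$ lies in the wide cone of $z_u$ if $x\ge8\ell$, and in that of $z_{u'}$ if $x\le16\ell$, because $3\ell+m\le(8\ell-m-5)/2$. So all three paths lie in the corridor.

For each edge $uu'$ of $F'$, take a shortest path of $H$ between the two terminals among those that project into the corridor. This path is induced in $H$. Extend it to $z_u$ and $z_{u'}$ by the short arms. Let $J$ consist of these paths and of the centers $z_u$ for $u\in V(F')$.

A corridor lies within distance $L/4+2m\le7\ell$ of its segment $uu'$, and a hub lies within distance $m+5\le\ell$ of its site. Disjoint sites and segments of the coarse grid are at least $24\ell$ apart. Hence hubs and corridors that share no site are disjoint and non-adjacent. Those that share a site are covered by (P). Therefore $J$ is an induced subdivision of $F$, and by (G3) it keeps the required distance from forbidden points.

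All centers are odd, so each edge of $F$ has become a path of even length. If this length is divisible by four, replace one short arm of the path by the long arm. By (P) the subgraph stays induced, and we obtain an $F$-frame.
\end{proof}

\subsection{Hardness Above the Critical Surface}

\begin{theorem}\label{thm:hard}
\PDifr{} is typically hard on every random directed grid with $\kappa^*>0$.
\end{theorem}
\begin{proof}
Shifting the grid by one step exchanges the parities and permutes the types. Since $\kappa$ is symmetric, we may assume that $\kappa(q)>0$. Let $H$ consist of the edges that carry an arc from even to odd. Find an $F$-frame $J$ in $H$ by Lemma~\ref{lem:frame}(a), with no forbidden points.

Color the odd vertices of $J$ red and all other vertices blue. Set $p_v=1-1/|N^+(v)|$ for the even vertices $v$ of $J$, and $p_v=0$ elsewhere. Since $J$ is induced in $H$, each even vertex of $J$ has exactly two red out-neighbors, and its threshold tolerates one. The instance realizes $J$, so Observation~\ref{obs:realize} applies.
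\end{proof}

\subsection{Hardness of $p$-\Difr{} in High Dimension}

In high dimension, the additional out-neighbors of a vertex can simulate a personal threshold.

\begin{theorem}\label{thm:dim}
For every rational $p\in(0,1)$ there is $d_0$ such that, for each fixed $d\ge d_0$, the problem $p$-\Difr{} is typically hard on the uniformly random orientation of the grid $[n]^d$. The same holds for \Difr.
\end{theorem}
\begin{proof}
Let $n\ge7$. Write the vertices as $(w,h,y)\in[n]^2\times[n]\times[n]^{d-3}$, and let $o=(4,\dots,4)\in[n]^{d-3}$. The \emph{fiber} of a vertex is the set of vertices with the same $w$ and $h$. Let $H$ consist of the edges of the slab $[n]^2\times\{2,3\}\times\{o\}$ that are oriented from even to odd. It is distributed as in Lemma~\ref{lem:frame}(b).

Let $s=\lceil8/\min\{p,1-p\}\rceil$. Mark $w$ as forbidden if some vertex $(w,h,y)$ with $h\in[4]$ and $\|y-o\|_1\le2$ has fewer than $s$ out-neighbors in its fiber. These events are independent of each other and of $H$. Each has probability at most $O(d^2)\cdot\PP(\operatorname{Bin}(2d-6,1/2)<s)$, which tends to zero as $d$ grows. The constant $\eta$ of Lemma~\ref{lem:frame}(b) does not depend on $d$. So for large $d$ the lemma supplies an $F$-frame $J$.

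\smallskip\noindent
\textbf{The coloring.} Color the odd vertices of $J$ red, and all other vertices with $y=o$ blue. Let $v$ be an even vertex of $J$, with $D$ out-neighbors of which $t\ge s$ lie in its fiber. Of the other $D-t\le6$, exactly two are red, because $J$ is induced. Put
\[
b=\lceil pD\rceil-1-(D-t-2).
\]
Since $8\le pD\le D-8$, we have $0\le b\le t$. Color $b$ of the out-neighbors of $v$ in its fiber blue, and the other $t-b$ red. These red vertices are adjacent to no other vertex of $J$, and $v$ has deficiency one. All remaining vertices are blue.

\smallskip\noindent
\textbf{No other vertex is under illusion.} Suppose that $v=(w,h,y)$ has a red out-neighbor and is not an even vertex of $J$. Then $h\in[4]$, $\|y-o\|_1\le2$, and $w$ is within distance one of the projection of $J$. So $w$ is not forbidden, and $v$ has out-degree $D\ge s$.

At most six neighbors of $v$ lie outside its fiber. The fiber itself either has at most one red vertex, or all its red vertices are neighbors of one even vertex of $J$. Two distinct grid points have at most two common neighbors. Hence $v$ observes at most eight red vertices, and at least $D-8\ge pD$ blue ones.

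The instance realizes $J$, and Observation~\ref{obs:realize} applies. Only $O(dn^2)$ vertices are red, so blue is the majority for large $n$. Taking $p=1/2$ gives the statement for \Difr.
\end{proof}

\section{Linear Time Solvable Random Grids}

We now treat the case $\kappa^*\le0$. At criticality the split graph has large components, so we bound their treewidth.

\subsection{Treewidth of Critical Clusters}

A \emph{$(v,r)$-crossing} is a path from $\Lambda_r(v)$ to the outside of $\Lambda_{2r}(v)$. Disjoint means vertex-disjoint. Our first lemma is deterministic, and says that large treewidth is always visible in a single annulus. Its induction follows the usual scheme for graphs without highly connected sets \cite{diestel}.

\begin{lemma}\label{lem:annulus}
Let $H$ be a subgraph of the grid on an $n\times n$ square $Q$, and let $k\ge1$. Suppose that $H$ has at most $k$ disjoint $(v,r)$-crossings for each $v\in Q$ and $r\in[n]$. Then $\tw(H)\le27k$.
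\end{lemma}
\begin{proof}
We prove by induction on $|V(H)|$ that every set $W$ of at most $26k+1$ vertices lies in a bag of a tree decomposition whose bags have size at most $27k+1$. This is trivial if $|V(H)|\le27k+1$. Otherwise, enlarge $W$ to exactly $26k+1$ vertices.

Choose $r$ minimal such that some box $\Lambda_r(v)$, with $v\in\Z^2$, contains at least $k+1$ points of $W$. Then $r\in[n]$. Moving $v$ coordinatewise to the nearest point of $Q$ loses no point of $W$, so we may take $v\in Q$. Since $4r+1\le5(2r-1)$, the box $\Lambda_{2r}(v)$ is covered by $25$ boxes of radius $r-1$. It therefore contains at most $25k$ points of $W$, and at least $k+1$ points of $W$ lie outside it.

By Menger's theorem, $H$ has a separation $(A_1,A_2)$ with separator $Z=A_1\cap A_2$ of size at most $k$, where $A_1$ contains the vertices in $\Lambda_r(v)$ and $A_2$ contains those outside $\Lambda_{2r}(v)$. Each side contains at least $k+1$ points of $W$. Hence neither side is all of $V(H)$, and the sets
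\[
W_1=(W\setminus A_2)\cup Z,\qquad W_2=(W\setminus A_1)\cup Z
\]
have size at most $26k$. Apply induction to $H[A_i]$ and $W_i$ for $i=1,2$. Join the bags containing $W_1$ and $W_2$ to a new bag $W\cup Z$, which has size at most $27k+1$.
\end{proof}

The next lemma uses Aizenman's idea of cutting a region into about $k$ independent strips \cite{aizenman}.

\begin{lemma}\label{lem:cross}
Let $\kappa(q)\le0$. For all $v$ and all $r,k\ge1$, the $\PP_q$-probability that there are $k$ disjoint open $(v,r)$-crossings is at most $Ce^{-ck^2}$.
\end{lemma}
\begin{proof}
Every crossing uses one of the $8r$ points at distance $r$ from $v$, so assume that $k\le8r$. Take $\rho$ and $\lambda$ from Lemma~\ref{lem:phase}(i), and fix $A>0$ with $(1-\lambda)^{-9/A}\le\lambda^{-1/2}$. Put
\[
s=\Big\lceil\frac{Ar}{k}\Big\rceil\le\frac{(A+8)r}{k},
\qquad
h=\Big\lfloor\frac{r}{3\rho s}\Big\rfloor\ge\frac{k}{3\rho(A+8)}-1.
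\]
Bounded values of $k$ are absorbed by $C$, so assume that $h\ge1$. For $0\le j<h$, let $\Gamma_j$ be the cycle of points at distance $r+3j\rho s$ from $v$. It has length at most $16r$, so it can be covered by $M\le8r/s+1\le9k/A$ boxes $\Lambda_s(z)$ with $z\in\Gamma_j$. Each enlarged box $\Lambda_{\rho s}(z)$ lies in $\Lambda_{2r}(v)$.

Every crossing meets $\Gamma_j$. It thus contains, for one of these centers $z$, a path inside $\Lambda_{\rho s}(z)$ from $\Lambda_s(z)$ to a point at distance $\rho s$ from $z$. Let $E_j$ be the event that there are $k$ disjoint open paths of this kind. Sum over the numbers $k_1,\dots,k_M$ of paths assigned to the centers, and apply the BK inequality:
\[
\PP_q(E_j)\le\sum_{k_1+\dots+k_M=k}\lambda^{2k}
\le\lambda^k\sum_{k_1,\dots,k_M\ge0}\lambda^{k_1+\dots+k_M}
=\lambda^k(1-\lambda)^{-M}\le\lambda^{k/2}.
\]
The event $E_j$ depends only on edges within distance $\rho s$ of $\Gamma_j$, so these events are independent. The existence of $k$ disjoint crossings implies all of them, and hence has probability at most $\lambda^{kh/2}\le Ce^{-ck^2}$.
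\end{proof}

\begin{theorem}\label{thm:tw}
Let $q\in(0,1)^4$ satisfy $\kappa(q)\le0$; this includes bond percolation with parameter $1/2$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The open cluster $K_v$ of a point $v\in\Z^2$ is almost surely finite, and $\PP_q(\tw(K_v)\ge k)=e^{-\Theta(k^2)}$ as $k\to\infty$.
\item With high probability, the open subgraph of $[n]^2$ has treewidth $\Theta(\sqrt{\log n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be the open subgraph of an $n\times n$ square. Lemmas~\ref{lem:annulus} and~\ref{lem:cross}, with a union bound over $v$ and $r$, give
\begin{equation}\label{eq:tw}
\PP_q(\tw(H)>27k)\le Cn^3e^{-ck^2}.
\end{equation}
This proves the upper bound in (ii).

The events of Lemma~\ref{lem:phase}(i) for $s=(\rho+1)^j$, $j\ge0$, are determined by disjoint annuli and so are independent. Hence $K_v$ leaves $\Lambda_R(v)$ with probability at most $CR^{-\alpha}$, for some $\alpha>0$. In particular, $K_v$ is almost surely finite. Together with \eqref{eq:tw}, this gives
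\[
\PP_q(\tw(K_v)>27k)\le CR^{-\alpha}+C(2R+1)^3e^{-ck^2}.
\]
Taking $R=\lceil e^{ck^2/6}\rceil$ proves the upper bound in (i).

For $k\ge2$, a fully open $k\times k$ square has treewidth $k$. It occurs at a given position with probability at least $(\min_iq_i)^{2k^2}$, which proves the lower bound in (i). If $k$ is a small multiple of $\sqrt{\log n}$, this probability is at least $1/n$. Then one of $\lfloor n/k\rfloor^2$ disjoint squares is fully open with high probability, which completes (ii).
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{thm:linear}
There is a deterministic algorithm that solves \PDifr{} on every directed $n\times n$ grid $G$ in time at most $T(G)\le2^{O(n)}$, where $T(G)$ does not depend on the coloring or the thresholds. If $G$ is a random directed grid with $\kappa^*\le0$, then $T(G)=O(N)$ both in expectation and with high probability.
\end{theorem}
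\begin{proof}
\textbf{Algorithm.}
\begin{enumerate}[leftmargin=16mm,label=Step \arabic*,noitemsep]
\item Compute the components of the split graph $S(G)$.
\item For each component $K$, compute a nice tree decomposition of width $O(\tw(K)+1)$ whose root and leaf bags are empty.
\item By dynamic programming, find a minimum recoloring of the opinions in $K$ that satisfies the observers in $K$. Return the union of these recolorings.
\end{enumerate}
For Step 2 we use Korhonen's algorithm \cite{korhonen} with $k=1,2,\dots$. In time $2^{O(k)}|K|$ it either returns a decomposition of width at most $2k+1$ or reports that $\tw(K)>k$. The conversion to a nice decomposition is standard \cite{cygan}.

In Step 3, a state gives a final color to each opinion in the bag. For each observer in the bag, it counts the blue neighbors that have already been forgotten. A newly introduced observer has counter zero. When an opinion is forgotten, we pay one if it was recolored and, if it is blue, increase the counters of its neighbors in the bag. When an observer $v^+$ is forgotten, its counter plus the number of its blue neighbors in the bag must be at least $p_v|N^+(v)|$. At a join node the colors agree, while counters and costs add. We store the minimum cost of each state.

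\smallskip\noindent
\textit{Correctness.} Each edge of $K$ is counted exactly once, when the first of its ends is forgotten. Thus the root stores the optimum for $K$, and backtracking recovers a solution. Each constraint involves the opinions of only one component, so the union is optimal.

\smallskip\noindent
\textit{Running time.} The counters are at most four. So, for absolute constants $C$ and $c_0$, the time is at most
\[
T(G)=C\sum_K|K|\,2^{c_0\tw(K)},
\]
which is $2^{O(n)}$ because $\tw(K)\le n$.

Now let $G$ be random with $\kappa^*\le0$. By Observation~\ref{obs:split}, each of the two parts of $S(G)$ is the restriction to $[n]^2$ of a percolation on $\Z^2$ with $\kappa\le0$. Treewidth is monotone under subgraphs, so that part contributes at most $C\sum_{v\in[n]^2}Y_v$, where $Y_v=2^{c_0\tw(K_v)}$. By Theorem~\ref{thm:tw}(i),
\[
\mathbb{E}\,Y_v\le\sum_{k\ge0}2^{c_0k}\,Ce^{-ck^2}=O(1).
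\]
Hence $\mathbb{E}\,T(G)=O(N)$. By the mean ergodic theorem for translations by $2\Z^2$, the average $N^{-1}\sum_{v\in[n]^2}Y_v$ converges in probability to a finite constant. So the bound also holds with high probability.
\end{proof}

We computed in Section~\ref{sec:prelim} that orientations with horizontal bias $a$ and vertical bias $b$ have $\kappa^*=0$. This answers the question of the introduction.

\begin{corollary}\label{cor:orient}
On all but an $o(1)$ fraction of the orientations of the $n\times n$ grid, $p$-\Difr{} can be solved in time $O(N)$ for every coloring and every $p$. The same bound holds, in expectation and with high probability, when horizontal and vertical edges independently point right and up with fixed probabilities $a,b\in(0,1)$.
\end{corollary}

Finally, the dichotomy transfers to ordinary majority illusion if agents have private sources of information.

\begin{corollary}\label{cor:sources}
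Give each vertex of a random directed grid four new out-neighbors that have no other arcs. On the resulting network, \Difr{} can be solved in expected time $O(N)$ for worst-case colorings if $\kappa^*\le0$, and it is typically hard if $\kappa^*>0$.
\end{corollary}
\begin{proof}
The split graph gains only leaves and isolated vertices. Each old component grows by a factor of at most five, and its treewidth grows by at most one. So the proof of Theorem~\ref{thm:linear} applies, with counters up to eight.

If $\kappa^*>0$, take the frame $J$ from the proof of Theorem~\ref{thm:hard} and color its odd vertices red. For each even vertex of $J$, with $D\le4$ out-neighbors in the grid, color $\lfloor D/2\rfloor+1$ of its new out-neighbors red. Color everything else blue. Such a vertex observes $\lfloor D/2\rfloor+3$ red vertices out of $D+4$, so it has deficiency one. Every other grid vertex observes at least four blue and at most four red vertices. The instance therefore realizes $J$. At most $2N+1$ of the $5N$ vertices are red, so blue is the majority.
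\end{proof}

\section{Conclusion}

Hard orientations of the square grid are rare: almost every orientation admits illusion elimination in linear time, whatever the coloring. With personal thresholds or private sources, the easy region ends exactly at the surface $\kappa^*=0$, which contains the uniform orientation.

Two questions remain open. First, for a common threshold $p$ on the plain grid, we have shown only that $\kappa^*\le0$ is sufficient for tractability. A vertex of out-degree one forces its out-neighbor to be blue, which removes vertices from the split graph, so the easy region may be larger. Where does it end? Second, our proof gives no explicit value of $d_0$ in Theorem~\ref{thm:dim}. Is \Difr{} already typically hard on orientations of the three-dimensional grid?

\end{document}
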